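# Interactive Polar Coding for Secret-Key Generation from Degraded Binary Sources within $O(\log N)$ Bits of the Optimum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polar codes achieve the secret-key capacity $C$ of a degraded binary source with low complexity. The optimal key length at blocklength $N$ is known more precisely, but the protocol known to attain it has an exponential-time decoder. We attain it with an interactive polar coding scheme that uses $O(N\log N)$ operations and no pre-shared seed. Consider a finite degraded source $X\to Y\to Z$, where $Z$ is the eavesdropper's observation, $X$ is binary, and the dispersion $V$ is positive. For fixed total error $\epsilon$ and large $N$, we obtain $NC-\sqrt{NV}Q^{-1}(\epsilon)-O(\log N)$ key bits, which matches the converse up to $O(\log N)$ bits. The same holds for any finite alphabet if the receiver's posterior on $X$ is not a function of $(X,Z)$. Under this condition, the scheme also applies to non-degraded sources, without a claim of optimality. The unpolarized bits are delivered by a two-party computation that hides the receiver's feedback from the eavesdropper and costs almost no key.

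## I. Introduction

In the source model of secret-key generation [1], [2], Alice, Bob, and an eavesdropper Eve observe $N$ independent realizations of correlated variables $X$, $Y$, and $Z$. Alice and Bob talk over a public channel and must end with a common key about which Eve knows almost nothing. For a degraded source, i.e., when $X\to Y\to Z$, the best key rate is $C=I(X;Y)-I(X;Z)$. Hayashi, Tyagi, and Watanabe [3] showed that the best key length with total error $\epsilon$ is then
$$NC-\sqrt{NV}\,Q^{-1}(\epsilon)+O(\log N),\tag{1}$$
where $V>0$ is the dispersion of the source and $Q$ is the Gaussian tail function.

The protocol of [3] uses random binning, and its decoder searches exponentially many sequences. Less is known at low complexity. Chou, Bloch, and Abbe [4, Th. 2] achieve the rate $C$ for binary $X$ with source polarization [5], by chaining several blocks and using a pre-shared seed. The scheme of [6] needs no seed, and neither does polar reconciliation followed by universal hashing [7]. Liu and Abbe [8] obtain a loss of $N^{1-\Omega(1)}$ bits when $X$ is uniform and Eve has no observation. Large kernels reduce the loss of channel codes to $N^{1/2+\eta}$ bits for any $\eta>0$ [9], [10], and have been applied to wiretap channels [11]. Such a loss still exceeds the second term of (1).

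Eve's observation creates a particular difficulty. In [3], Alice's communication follows the realized value of $-\log p(X^{1:N}|Y^{1:N})$, under the control of feedback from Bob. An efficient decoder would benefit from much more feedback, but messages that depend on $Y^{1:N}$ can help Eve. For instance, if $Y=X\oplus B_1$ and $Z=Y\oplus B_2$, whatever Bob discloses about $B_1$ removes noise from Eve's observation.

We improve [4, Th. 2] with a scheme whose feedback is almost independent of $(X^{1:N},Z^{1:N})$. Say that a source has *private noise* if Bob's posterior on $X$ is not a function of $(X,Z)$. For finite alphabets and large $N$, we obtain the following with $O(N\log N)$ operations, no seed, and no chaining.

- The key length (1), for every degraded source with $V>0$ that has binary $X$ or private noise.
- The same expression as an achievable length for non-degraded sources with private noise and $C,V>0$.
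- Strong secrecy in the sense of [4] with $NC-O(\sqrt{N\log N})$ key bits, for all of these sources.

We know of no published polynomial-time scheme that attains the second term of (1) for all degraded binary sources. Our scheme does need many rounds of interaction, whereas [4] uses one-way communication, and its constants are far too large for practical use. We only treat two terminals with rate-unlimited communication, which is Model 1 of [4].

Several ingredients come from earlier work. The polarization estimate is of the type proved in [12], [13], [8]. Circuits are evaluated by the method of Goldreich, Micali, and Wigderson [14], with precomputed oblivious transfers [15]. Oblivious transfer from noise originates in [16]. It was extended to adversaries with side information in [17]–[19], where parities are used to amplify privacy, and to wiretapped channels in [20]. Selecting a polar index that is good for one observer and bad for another is the idea of [21]. Our treatment of a single bit resembles asymmetric numeral systems [22], and the recovery of the resources used by a computation is inspired by reversible computing [23]. The new point is that oblivious transfers can be drawn from the source, used for reconciliation, and then returned to the key at almost no loss.

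Section II defines the problem, and Section III builds oblivious transfer from the source. Section IV presents and analyzes the key generation scheme. Section V concludes, and the appendices contain the remaining proofs.

## II. Two-Terminal Secret-Key Generation

Logarithms are in base 2, $H_b$ is the binary entropy function, and $\mathbb V$ is the variational distance, normalized to $[0,1]$. A *coin* is a private uniform bit.

For a bit $U$ and a finite-valued $B$, the *bias* of $U$ given $B$ is the random variable $t(U|B)\triangleq|p(0|B)-p(1|B)|$. Its mean is denoted by $T(U|B)$. The most likely value of $U$ given $B$ is wrong with probability $(1-T(U|B))/2$. From $\log(1+t)\le2t$ and $1-t\le H_b(\frac{1-t}2)\le\sqrt{1-t^2}$, we have
$$-\log p(U|B)\ge 1-2t(U|B),\tag{2}$$
$$1-T(U|B)\le H(U|B)\le\sqrt{2(1-T(U|B))}.\tag{3}$$

Fix a memoryless source $p_{XYZ}$ on finite alphabets, known to all parties. Define
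$$\imath_N\triangleq\sum_{i=1}^N\log\frac{p_{X|Y}(X^i|Y^i)}{p_{X|Z}(X^i|Z^i)}.$$
Each term has mean $C\triangleq I(X;Y)-I(X;Z)$, and its variance is denoted by $V$.

**Definition 1.** In a strategy with key length $\ell$, Alice observes $X^{1:N}$ and Bob observes $Y^{1:N}$. They have independent local randomness and share no seed. They exchange messages $\mathbf F$ over an authenticated public channel, and output $K$ and $\widehat K$ in $\{0,1\}^\ell$, respectively. We set
$$\mathbf P_e\triangleq\mathbb P[K\ne\widehat K],\qquad \Delta\triangleq\mathbb V\big(p_{K\mathbf FZ^{1:N}},\,p_{\rm unif}\,p_{\mathbf FZ^{1:N}}\big),$$
and call $\mathbf P_e+\Delta$ the total error.

The secrecy and uniformity measures of [4] are $\mathbf L\triangleq I(K;\mathbf FZ^{1:N})$ and $\mathbf U\triangleq\ell-H(K)$. As usual for polar codes, complexity counts arithmetic operations at unit cost, and the description of the code is computed beforehand (see Remark 2).

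**Definition 2.** The source has *private noise* if the vector $p_{X|Y}(\cdot|Y)$ is not almost surely equal to a function of $(X,Z)$.

For example, every source with full support and $I(X;Y)>0$ has private noise.

## III. Oblivious Transfer from the Source

In this section, we assume private noise. We construct four bits of Alice such that Bob knows one of them, of his choice, and almost nothing about the other three. His messages are almost independent of everything that Alice and Eve hold together.

### A. Polarization

When $n=2^m$, let $G_n\triangleq\left[\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right]^{\otimes m}$. For other $n$, let $G_n$ be block diagonal, with one such block for each term of the binary expansion of $n$.

Given independent copies $(O^i,B^i)$ of a pair with $O$ binary, set $U^{1:n}\triangleq O^{1:n}G_n$. Successive cancellation computes the posteriors of the $U^i$ given $(U^{1:i-1},B^{1:n})$ from those of the $O^i$ in $O(n\log n)$ operations [5]. Write $T_i\triangleq T(U^i|U^{1:i-1}B^{1:n})$.

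**Lemma 1.** *There is an absolute constant $c\in(0,1/2]$ such that, for all $n$ above an absolute constant and every law of $(O,B)$, the indices can be labelled decodable, uniform, or unpolarized as follows. Decodable indices have $T_i\ge1-2^{-n^c}$, uniform indices have $T_i\le2^{-n^c}$, and at most $n^{1-c}$ indices are unpolarized.*

*Proof.* See Appendix A-A. ∎

### B. Construction

The construction has four layers, each made of independent copies of the previous one. In each layer, $A$ denotes Alice's data, i.e., her source symbols and coins, and $Z$ denotes Eve's symbols. Bob's data consist of his source symbols and local randomness. We specify here which bits Bob learns, and explain in Section IV how they reach him.

*1) Cells.* Choose $x_0$ such that $p_{X|Y}(x_0|Y)$ is not a function of $(X,Z)$. From each symbol $X$, Alice forms a bit $\widetilde X$ by adding the product of two fresh coins to $\mathbb 1\{X=x_0\}$, modulo 2.

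A *cell* is an $m\times r$ array of source symbols, with one more coin $R$. Let $P_i$ be the parity of the bits $\widetilde X$ in row $i$. Bob learns $S_i\triangleq R\oplus P_i$ for $i=1,\dots,m$. Let $t$ be the bias of $R$ given these bits and his symbols, and set $\sigma\triangleq t^2-\mathbb E[t^2]\in[-1,1]$. The next lemma says that $\sigma$ fluctuates, while Alice and Eve together can hardly predict it.

**Lemma 2.** *There is an absolute constant $v\in(0,1)$ such that, for every $\eta>0$, some choice of $m$ and $r$ gives*
$$\mathrm{Var}(t^2)\ge v,\qquad\mathbb E\big|\mathbb E[\sigma|A,Z]\big|\le\eta.$$

*Proof.* See Appendix A-B. ∎

Set $\omega\triangleq c^2/(16\log(1/v))$, and fix $m$ and $r$ for $\eta\triangleq2^{-3/\omega}$. The size of a cell thus depends only on the source. The other layers depend on an integer $M$ through
$$w\triangleq\lfloor\omega\log M\rfloor,\qquad n\triangleq\lceil M^{c/8}\rceil,\qquad\delta(M)\triangleq2^{-M^{c^2/8}}.$$

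*2) Switches.* A *switch* consists of $w$ cells, with variables $(R_i,t_i,\sigma_i)$, and a mode $+$ or $-$ known to Bob. Let $\bar\sigma\triangleq\prod_i\sigma_i$. In mode $\pm$, Bob announces a *pointer* $\Theta\in\{0,1\}$, equal to 1 with probability $(1\pm\bar\sigma)/2$. Only finitely many such probabilities occur, so his randomness may be taken finite-valued. The output of the switch is
$$O\triangleq\Theta\cdot(R_1\oplus\dots\oplus R_w).$$

*3) Pads.* A *pad* consists of $n$ switches in a common mode. Let $U^{1:n}\triangleq O^{1:n}G_n$. Fix an index $i^*$ that is decodable for Bob in mode $+$ and uniform for Bob in mode $-$. The *pad bit* is $U^{i^*}$.

*4) Units.* A *unit of order $M$* consists of four pads, with pad bits $W_e$ for $e\in\{0,1\}^2$. Bob draws $\chi$ uniformly from $\{0,1\}^2$. He runs pad $\chi$ in mode $+$ and the other pads in mode $-$.

The *schedule* of a unit lists the bits that Bob learns, in this order:

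- **(S1)** the bits $S_i$ of all cells, after which he announces the $4n$ pointers;
- **(S2)** the bits $U^{1:i^*-1}$ of each pad;
- **(S3)** the four pad bits;
- **(S4)** the remaining bits $U^i$ of each pad, then the coins $R$, then all bits of Alice's data.

At any point of the schedule, Bob's *view* consists of his data and the earlier scheduled bits.

### C. Analysis of the construction

**Lemma 3.** *For $M$ large enough, a unit of order $M$ has the following properties.*

*(i) The index $i^*$ exists. After (S2), Bob guesses $W_\chi$ with error probability at most $\delta(M)$. Each of the other three pad bits has mean bias at most $\delta(M)$ given the view that precedes it.*

*(ii) The schedule has at most $M^{c/4}$ bits. Their posteriors given the successive views are computed in $O(M^{c/4})$ operations in total.*

*(iii) There is a function $\Gamma_0(A,Z)\ge1$, with $\mathbb E[\Gamma_0]\le e^{1/M}$, such that each joint value of $\chi$ and the pointers has probability at most $\Gamma_0\,2^{-(4n+2)}$ given $(A,Z)$.*

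*Proof.* (i) Given Bob's view after (S1), the coins $R_1,\dots,R_w$ of a switch are independent, so their parity has bias $\bar t\triangleq\prod_it_i$. In mode $\pm$, the conditional entropy of $O$ is therefore
$$H_\pm=\mathbb E\Big[\frac{1\pm\bar\sigma}2\,H_b\Big(\frac{1-\bar t}2\Big)\Big].$$
Using $\mathbb E[\bar\sigma]=0$, the power series of $1-H_b$, and the independence of the cells, we obtain
$$H_--H_+=\mathbb E\Big[\bar\sigma\Big(1-H_b\Big(\frac{1-\bar t}2\Big)\Big)\Big]=\sum_{j\ge1}\frac{\mathrm{Cov}(t^2,t^{2j})^w}{2j(2j-1)\ln2}.$$
Each covariance is nonnegative because $t^2$ and $t^{2j}$ both increase with $t$. The first term gives $H_--H_+\ge v^w/2\ge M^{-c^2/16}/2$.

Suppose that $i^*$ does not exist. Apart from at most $2n^{1-c}$ exceptions, every index is then uniform in mode $+$ or decodable in mode $-$. By (3), the conditional entropy of such an index in mode $-$ exceeds that in mode $+$ by at most $(2\cdot2^{-n^c})^{1/2}$. The chain rule gives
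$$H_--H_+\le3n^{-c}\le3M^{-c^2/8},$$
a contradiction for large $M$. The other claims follow because $2^{-n^c}\le\delta(M)$ and the pads are independent given $\chi$.

(ii) The schedule has $O(nw)$ bits. Posteriors in (S1) concern a single cell, which has constant size. Those of the bits $U^i$ follow by successive cancellation. Once the $U^i$ are known, so are the outputs $O$. The coins $R_i$ of a switch are then independent bits conditioned on at most one parity, and their successive posteriors take $O(w)$ operations. Given these coins, the cells are independent again. The total cost is $O(nw+n\log n)$.

(iii) Given $(A,Z,\chi)$, the pointers are independent, and each takes either value with probability at most $(1+|\mathbb E[\bar\sigma|A,Z]|)/2$. Also, $\chi$ is uniform given $(A,Z)$. Let $\Gamma_0$ be the product of $1+|\mathbb E[\bar\sigma|A,Z]|$ over the $4n$ switches. The conditional expectation factors over the cells, so that
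$$\mathbb E[\Gamma_0]\le(1+\eta^w)^{4n}\le(1+M^{-3}/\eta)^{4n}\le e^{1/M}.\qquad∎$$

## IV. Secret-Key Generation with Rate-Unlimited Public Communication

We recall the known results in Section IV-A, describe the scheme in Section IV-B, and analyze it in Section IV-C.

### A. Secret-key generation model

We use the model of Definition 1, with no limit on the public communication.

**Theorem 1** ([4, Th. 2]). *Let $X$ be binary and $C>0$. If Alice and Bob are also given a seed of vanishing rate, a chained polar coding scheme achieves the rate $C$ with $\mathbf P_e,\mathbf L,\mathbf U\to0$, using $O(N\log N)$ operations per block of length $N$.*

**Theorem 2** ([3]). *Let $X\to Y\to Z$, $V>0$, and $\epsilon\in(0,1)$. Every strategy with total error at most $\epsilon$ satisfies $\ell\le NC-\sqrt{NV}Q^{-1}(\epsilon)+O(\log N)$. Interactive random binning attains this bound up to $O(\log N)$ bits.*

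### B. Polar coding scheme

Assume private noise. Bob will learn all of Alice's data, and the key will be a hash of these data.

Decodable indices need no communication, and uniform indices can be sent in the clear at almost no loss. An unpolarized bit with posterior probability $p$ should cost only $-\log p$ bits. Only Bob knows the posterior, so we deliver the bit through a circuit evaluated with the units of Section III. The schedules of these units must be delivered too. This is a smaller instance of the same problem, which we solve recursively.

*1) Levels.* Let $k\ge\log N$ be an integer security parameter. Set $\gamma\triangleq1-c/2$ and $N_j\triangleq\lceil N^{\gamma^j}\rceil$, and define
$$h\triangleq\max\{j:N^{\gamma^j}\ge k^{16/c^2}\},\qquad J\triangleq\max\{j:N^{\gamma^j}\ge k^{1/4}\}.$$
For $1\le j\le J$, *level $j$* consists of $N_j$ units of order $N_j$. All units use disjoint source symbols and independent randomness. *Level 0* consists of the remaining source symbols, and the schedule of such a symbol is its binary representation.

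The units or symbols of a level are its *items*. A *step* of a level is the vector formed by the same scheduled bit of all its items. We label the indices of each step by Lemma 1, applied to the law of that bit and Bob's view of the item.

*2) Circuits.* Each level $j<J$ has a Boolean circuit, called circuit $j$, with exactly $N_{j+1}$ two-input gates. Each gate uses its own unit of level $j+1$. The value of a wire is the modulo-2 sum of a share held by Alice and a share held by Bob. On an input wire, the owner's share is the value and the other share is 0. Alice *opens* a wire by sending her share.

> **Algorithm 1: evaluation of a gate $f$.** Let $\alpha,\beta\in\{0,1\}^2$ be Alice's and Bob's shares of the two inputs.
>
> 1. Bob sends $D\triangleq\beta\oplus\chi$.
> 2. Alice draws a coin $\mu$, which is her share of the output. For each $e\in\{0,1\}^2$, she sends $f(\alpha\oplus e)\oplus\mu\oplus W_{e\oplus D}$.
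> 3. Bob adds his guess of $W_\chi$ to the bit with $e=\beta$. The result is his share of the output.

If Bob's guesses are correct, the circuit is evaluated correctly. If he later learns all inputs of the circuit, he can compute every wire and hence every share of Alice. The bits sent in line 2 then give him all four pad bits of every unit used.

*3) Delivery of a step.* At level $J$, a step is delivered by sending it in the clear. At level $j<J$, let $q\triangleq2^{\lceil\log N_j\rceil}$ and proceed as follows.

> **Algorithm 2: delivery of a step of level $j<J$.** Alice applies the polar transform to the step. The transformed bits $U$ are treated in order, and Bob computes the posterior $(p_0,p_1)$ of each by successive cancellation.
>
> 1. At a decodable index, Bob guesses the most likely value.
> 2. At a uniform index, Alice sends $U$.
> 3. At an unpolarized index, Bob inputs $q_0\triangleq1+\lfloor(q-2)p_0\rfloor$ and $q_1\triangleq q-q_0$ to circuit $j$. Alice inputs $U$ and an integer $\rho\in[0,q^2)$ made of $2\log q$ fresh coins. The circuit computes
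> $$\Phi\triangleq Uq_0+(\rho\bmod q_U),\qquad\rho'\triangleq\lfloor\rho/q_U\rfloor,\qquad d\triangleq\lceil q^2/q_U\rceil.$$
> Alice opens the $\log q$ bits of $\Phi$. Bob obtains $U=\mathbb 1\{\Phi\ge q_0\}$, and then $\rho\bmod q_U$ and $d$.

Note that $1\le q_u<q$ and $q_u\ge(q-2)p_u$ for $u=0,1$, and that $0\le\rho'<d$.

*4) Closing a circuit.* After the last delivery of level $j$, let $(\rho'_i,d_i)$ be the pairs from all its unpolarized indices. Circuit $j$ computes the mixed-radix number
$$\Psi\triangleq\sum_i\rho_i'\prod_{i'<i}d_{i'}<\prod_id_i.$$
Dummy gates on constant inputs use up the remaining units of level $j+1$. Bob announces $L\triangleq\lceil\sum_i\log d_i\rceil$ with $\log q$ bits, and Alice opens the $L$ low-order bits of $\Psi$.

Bob recovers every $\rho_i'$, and so knows all inputs of the circuit. He thus obtains the coins of circuit $j$ and the pad bits of level $j+1$. Part (S3) of that level needs no further communication.

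*5) Checks.* Levels beyond $h$ may fail with probability larger than $2^{-k}$, so we correct their errors. To *check* a string, Alice regards it as a polynomial over $\mathbb F_{2^{3k}}$, and sends a random point with the value of the polynomial there. Bob replies with one bit that says whether his version gives the same value. If it does not, Alice sends the string and Bob adopts it.

From now on, $A$ denotes $X^{1:N}$ together with all coins of the cells and circuits.

> **Algorithm 3: key generation.**
>
> 1. For $j=J,J-1,\dots,1$:
>    - Deliver the steps (S1) of level $j$, and check them if $j=h$.
>    - Bob announces the pointers of level $j$.
>    - Deliver the steps (S2) of level $j$, and check them if $j=h$.
>    - Bob guesses $W_\chi$ in each unit of level $j$.
> 2. Deliver the steps of level 0.
> 3. For $j=1,\dots,J$, close circuit $j-1$ and deliver the steps (S4) of level $j$.
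> 4. Check the part of $A$ that belongs to levels and circuits of index at least $h$.
> 5. Alice announces a uniformly random binary Toeplitz matrix with $\ell$ rows. She applies it to $A$ to obtain $K$. Bob applies it to his estimate of $A$ to obtain $\widehat K$.

If an earlier error leads Bob to an impossible value, he continues with an admissible default value. The bounds on message lengths therefore always apply.

**Theorem 3.** *There is an absolute constant $\kappa$ with the following property. Consider a finite source with private noise, degraded or not, and let $N$ exceed a constant that depends on the source. Let $k$ and $\ell$ be integers with $\log N\le k\le N^{1/\kappa}$ and $1\le\ell\le N|\mathcal X|$. Then Algorithm 3 uses no seed and $O(N\log N)$ operations, Bob sends at most $N^{1-1/\kappa}$ bits, and*
$$\mathbf P_e\le2^{-k},\qquad\Delta\le\mathbb P[\imath_N<\ell+k^\kappa]+2^{-k}.\tag{4}$$
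*If $V>0$, then also*
$$\Delta\le\mathbb P[\imath_N<\ell+\kappa k]+N^{-1/2}.\tag{5}$$

*Proof.* See Section IV-C. ∎

**Corollary 1.** *Consider a finite source with $C>0$ that has private noise, or is degraded with binary $X$. If $V>0$, then for every $\epsilon\in(0,1)$ and all large $N$, there is a strategy with complexity $O(N\log N)$, total error at most $\epsilon$, and*
$$\ell=NC-\sqrt{NV}\,Q^{-1}(\epsilon)-O(\log N).$$
*If the source is degraded, this length is optimal up to $O(\log N)$ bits.*

**Corollary 2.** *Consider a finite source with $C>0$ that has private noise, or is degraded with binary $X$. There are strategies with complexity $O(N\log N)$ and $\ell=NC-O(\sqrt{N\log N})$ for which $\mathbf P_e,\mathbf L,\mathbf U\to0$.*

*Proof.* See Appendix B-B for both corollaries. ∎

**Remark 1.** We do not prove (5) for the sources that these corollaries exclude. For them, one can keep only level 0 and send its unpolarized bits in the clear. This is the usual sequential method. It needs no seed and achieves the rate $C$, with a loss of $O(N^{1-c})$ additional bits.

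### C. Analysis of polar coding scheme: proof of Theorem 3

Throughout, $\kappa$ is a large enough absolute constant and $N$ is large.

#### 1) Preliminary result

We use a version of the leftover hash lemma [7] for transcripts of variable length. A related argument appears in [3].

**Lemma 4.** *Let $\Pi$ take values in a prefix-free set of binary strings. Let $\mathcal E$ be an event such that, for all $a,\pi,z$,*
$$\mathbb P[A=a,\Pi=\pi,\mathcal E\mid Z^{1:N}=z]\le2^{-|\pi|-\ell-4k}.$$
*Let $K$ be the image of $A$ under an independent 2-universal hash function with $\ell$ output bits, and let $\mathbf F$ consist of $\Pi$ and this function. Then $\Delta\le\mathbb P[\mathcal E^c]+2^{-2k}$.*

*Proof.* See Appendix B-A. ∎

#### 2) Existence of the levels and circuits

Since $\gamma\ge3/4$ and $\log N\le k\le N^{1/\kappa}$, we have
$$1\le h<J=O(\log\log N),\qquad N_h\le k^{22/c^2},\qquad k^{1/4}\le N_J\le k^{1/3}+1.$$
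In particular, every $N_j$ is large, so Lemmas 1 and 3 apply at every level. The number of source symbols in units is at most
$$\sum_{j=1}^JN_j^{1+c/4}=o(N^{1-c/4}).\tag{6}$$
Level 0 thus has at least $N/2$ symbols.

By Lemmas 1 and 3(ii), level $j<J$ has $u_j\le N_j^{1-3c/4}$ unpolarized indices in total. Line 3 of Algorithm 2 needs $O(\log^2q)$ gates for each of them.

We compute $\Psi$ along a balanced binary tree, merging two pairs $(\rho'_1,d_1)$ and $(\rho'_2,d_2)$ into $(\rho'_1+d_1\rho'_2,\,d_1d_2)$. With the multiplication circuits of [24], this takes $O(u_j\log^4N_j)$ gates. The total is less than $N_{j+1}$, as required, and the wiring does not depend on the data. Finally, $L\le2u_j\log q<q$, so $L$ fits in $\log q$ bits.

#### 3) The ideal run

In the *ideal run*, the checks are omitted and each guess of Bob is replaced by the true value as soon as it is made. All of Bob's other deductions are then correct. Within a level, the items and their views are independent and identically distributed, so the posteriors that Bob computes are exact.

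Let $\mathcal B_j$ be the event that, in the ideal run, at least one of the following occurs at level $j$:

- a guess of a decodable bit or of a bit $W_\chi$ is wrong;
- the biases at the uniform indices and at the pad bits $W_e$, $e\ne\chi$, sum to more than 1.

This event depends only on the data of the items of level $j$. There are at most $N_j^2$ guesses and biases, each with error probability or mean at most $\delta(N_j)$. The union bound and Markov's inequality give
$$\mathbb P[\mathcal B_j]\le N_j^2\,\delta(N_j).\tag{7}$$

For $1\le s\le J$, the *messages up to depth $s$* are those of the deliveries and circuits of index less than $s$, together with the pointers of levels $1,\dots,s$. We will use $s=h$ and $s=J$.

#### 4) Public communication

We first show that Alice's messages have almost no redundancy.

**Lemma 5.** *In the ideal run, outside $\mathcal B_0\cup\dots\cup\mathcal B_s$, Alice's messages up to depth $s$ contain at most $-\log p(A|Y^{1:N})+O(s)$ bits.*

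*Proof.* Fix an item and Bob's data in it. The scheduled bits are then an injective function of Alice's data. Bob's randomness is independent of the source and of Alice's coins. Hence, the product of the successive posteriors equals the probability of Alice's data given Bob's source symbols.

The items are independent and the polar transform is invertible. The product of the posteriors within a step therefore equals the product of the successive cancellation posteriors of its transform. It follows that $-\log p(A|Y^{1:N})$ is the sum of the following nonnegative terms:

- 1 for each coin of a circuit;
- minus the logarithm of the posterior of each pad bit;
- minus the logarithm of the posterior of each transformed bit of the levels $j<J$, and of each other scheduled bit of level $J$.

We charge each message to its own terms in this sum.

At a uniform index with bias $t$, Alice sends one bit. By (2), this exceeds the term of that index by at most $2t$.

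At a gate, Alice sends four bits. We charge them to the coin $\mu$ and to the three pad bits $W_e$, $e\ne\chi$. By (2), the excess is at most twice the sum of the three biases.

At an unpolarized index, Alice opens $\log q$ bits, and the index contributes $\log d$ to $L$. Since $d\le q(q+1)/q_U$ and $q_U\ge(q-2)p_U$,
$$\log q+\log d\le2\log q-\log p_U+\log\frac{q+1}{q-2}.$$
The first two terms on the right are those of the coins in $\rho$ and of the index itself. The last term sums to $O(1)$ over a level because $u_j\le q$.

Rounding $L$ adds at most one bit per circuit. Outside the events $\mathcal B_j$, the biases sum to at most 1 per level. The total excess is $O(s)$. ∎

We next show that Bob's messages are almost uniform given $(A,Z^{1:N})$. Let $F_s$ be the string of the pointers and messages $D$ up to depth $s$ in the ideal run. Its length $n_s$ is fixed. Let $\Gamma$ be the product of the functions $\Gamma_0$ of all units. By Lemma 3(iii) and independence, $\mathbb E[\Gamma]\le e^J$.

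**Lemma 6.** *For every string $f$, we have $\mathbb P[F_s=f\mid A,Z^{1:N}]\le\Gamma\,2^{-n_s}$.*

*Proof.* Condition on $(A,Z^{1:N})$, and let $B_j$ be Bob's data at level $j$. His data in distinct items are conditionally independent.

In the ideal run, all inputs of circuit $j-1$ are functions of $(A,B_{j-1})$. Each share of Alice is an input, a coin, or 0. Thus all of Bob's shares in that circuit are also functions of $(A,B_{j-1})$.

Now condition further on $B_0,\dots,B_{j-1}$. For each unit of level $j$, prescribing $D=\beta\oplus\chi$ amounts to prescribing $\chi$. By Lemma 3(iii), the pointers of level $j$ and the messages $D$ of circuit $j-1$ take any prescribed values with probability at most the product of $\Gamma_02^{-(4n+2)}$ over the units of level $j$. The corresponding messages for smaller $j$ are determined by the conditioning. We conclude by multiplying over $j=1,\dots,s$ and using $\Gamma_0\ge1$. ∎

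#### 5) Reliability

Let $\mathcal G$ be the event that none of $\mathcal B_0,\dots,\mathcal B_h$ occurs, that no check in the real run misses a discrepancy, and that $\Gamma\le2^{3k}$.

For $j\le h$, we have $\delta(N_j)\le2^{-k^2}$. A checked string has fixed length at most $N$, so a check misses a discrepancy with probability at most $N2^{-3k}\le2^{-2k}$. With (7) and Markov's inequality,
$$\mathbb P[\mathcal G^c]\le(h+1)N^22^{-k^2}+3\cdot2^{-2k}+e^J2^{-3k}\le5\cdot2^{-2k}.\tag{8}$$

Suppose that $\mathcal G$ occurs. After the first check, Bob has the correct bits (S1) of level $h$, so his pointers are those of the ideal run. After the second check, he has the correct bits (S2), so his guesses of $W_\chi$ at level $h$ are those of the ideal run and are correct.

From this point until circuit $h-1$ is closed, only levels $0,\dots,h$ and circuits $0,\dots,h-1$ are involved. None of their guesses is wrong in the ideal run. By induction on time, the real messages up to depth $h$ equal the ideal ones, and Bob learns the part of $A$ in levels and circuits of index less than $h$. The third check gives him the rest of $A$. Hence $\mathbf P_e\le\mathbb P[\mathcal G^c]\le2^{-k}$.

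Let $\mathcal B\triangleq\bigcup_{j>h}\mathcal B_j$. On $\mathcal G\setminus\mathcal B$, no guess is wrong at any level. The real run then follows the ideal run, and all three checks pass. By (7),
$$\mathbb P[\mathcal B]\le Jk^{44/c^2}\,2^{-k^{c^2/32}}=o(k^{-\kappa}).\tag{9}$$

#### 6) Secrecy and key uniformity

Let $\Pi$ be the real transcript of lines 1–4 of Algorithm 3. The bits already sent determine who speaks next and when the exchange ends, so the possible transcripts form a prefix-free set. The announcements of $L$ take at most $\sum_{j<J}(\gamma^j\log N+2)=O(k)$ bits.

On $\mathcal G\setminus\mathcal B$, the only messages beyond depth $J$ are the steps of level $J$, which have at most $N_J^{1+c/4}\le k$ bits, and three successful checks. Lemma 5 gives
$$|\Pi|\le-\log p(A|Y^{1:N})+n_J+O(k).\tag{10}$$
On $\mathcal G$, the messages beyond depth $h$, including the checks, have $O(JN_h^{1+c/4}+k)\le N_h^2$ bits. Lemma 5 gives
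$$|\Pi|\le-\log p(A|Y^{1:N})+n_h+2k^{44/c^2}.\tag{11}$$
The constant implied in (10) is absolute. Define
$$\mathcal E_J\triangleq(\mathcal G\setminus\mathcal B)\cap\{\imath_N\ge\ell+\kappa k\},\qquad\mathcal E_h\triangleq\mathcal G\cap\{\imath_N\ge\ell+k^\kappa\}.$$
Alice's coins are independent of the source, so $p(A|Z^{1:N})=p(A|Y^{1:N})2^{-\imath_N}$. Together with (10), (11), and $\Gamma\le2^{3k}$, this shows that on $\mathcal E_s$, for $s\in\{h,J\}$,
$$p(A|Z^{1:N})\,\Gamma\,2^{-n_s}\le2^{-|\Pi|-\ell-4k-1}.\tag{12}$$

Inequality (12) involves only $(A,\Pi,Z^{1:N})$. It therefore holds at every triple $(a,\pi,z)$ that occurs together with $\mathcal E_s$ with positive probability. Moreover, on $\mathcal E_s$, the string $F_s$ can be read from the transcript, say $F_s=f_s(\Pi)$. For such a triple, Lemma 6 gives
$$\mathbb P[A=a,\Pi=\pi,\mathcal E_s\mid z]\le p(a|z)\,\mathbb P[F_s=f_s(\pi)\mid a,z]\le2^{-|\pi|-\ell-4k-1}.$$
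For all other triples, the left side is zero.

Random Toeplitz matrices are 2-universal, so Lemma 4 applies with $\mathcal E=\mathcal E_h\cup\mathcal E_J$. With (8), we obtain
$$\Delta\le6\cdot2^{-2k}+\mathbb P[\imath_N<\ell+\kappa k]+\mathbb P[\mathcal B,\ \ell+\kappa k\le\imath_N<\ell+k^\kappa].\tag{13}$$
Dropping $\mathcal B$ from the last term proves (4).

Assume now that $V>0$. Condition on the data and Eve's symbols in all items of levels $1,\dots,J$. This determines whether $\mathcal B$ occurs. It leaves $\imath_N$ equal to a constant plus at least $N/2$ independent, identically distributed, bounded terms of variance $V$.

By the Berry–Esseen theorem, $\imath_N$ then lies in a given interval of length $k^\kappa$ with probability $O(k^\kappa/\sqrt N)$. By (9), the last term of (13) is $o(N^{-1/2})$. Since $2^{-2k}\le N^{-2}$, this proves (5).

#### 7) Complexity

Level 0 has a constant number of steps, each costing $O(N\log N)$ operations. By Lemma 3(ii) and (6), the other levels cost $o(N)$ in total, and so do the $\sum_{j\ge1}N_j$ gates.

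Bob extracts the $\rho_i'$ from $\Psi$ by fast division along the tree used to compute it, in $u_j(\log N_j)^{O(1)}$ operations. The checks cost $k^{O(1)}\le N$. The string $A$ has $O(N)$ bits, and the Toeplitz product is a convolution, which costs $O(N\log N)$.

Finally, Bob sends $4n+2$ bits per unit, the announcements of $L$, and three replies. By (6), this is at most $N^{1-c/4}\le N^{1-1/\kappa}$ bits. This completes the proof of Theorem 3. ∎

## V. Conclusion

For finite degraded sources with positive dispersion that have binary $X$ or private noise, restricting the terminals to $O(N\log N)$ operations costs only $O(\log N)$ key bits at fixed total error. The case of non-binary degraded sources without private noise remains open. It would also be useful to reduce the number of rounds and the blocklength at which the scheme becomes effective.

## Appendix A: Proofs for Section III

### A. Proof of Lemma 1

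We follow the two-phase method of [12], [13], [8], keeping track of both extremes. Let $\zeta\triangleq\mathbb E\sqrt{1-t^2}$ be the Bhattacharyya parameter of a bit with bias $t$. By [5, Prop. 1] and [4, App. A-D], one polarization step produces parameters with
$$\zeta^+=\zeta^2,\qquad\zeta\sqrt{2-\zeta^2}\le\zeta^-\le2\zeta-\zeta^2.\tag{14}$$
In particular,
$$1-\zeta^-=\frac{1-(\zeta^-)^2}{1+\zeta^-}\le\frac{(1-\zeta^2)^2}{1+\zeta}.$$
The two branches therefore multiply $\zeta(1-\zeta)$ by at most $a_+\triangleq\zeta(1+\zeta)$ and $a_-\triangleq(2-\zeta)(1-\zeta^2)$, respectively.

We have $a_++a_-=2-\zeta^2+\zeta^3<2$ on $(0,1)$, and $\{a_+,a_-\}=\{0,2\}$ at the endpoints. By the Cauchy–Schwarz inequality and compactness,
$$\lambda\triangleq\max_{\zeta\in[0,1]}\tfrac12\big(\sqrt{a_+}+\sqrt{a_-}\big)<1.$$

Let $n=2^m$, and let $\zeta_0,\dots,\zeta_m$ be the parameters along a uniformly random path of the polarization tree. Then $\mathbb E\sqrt{\zeta_j(1-\zeta_j)}\le\lambda^j$. Set $\psi_j\triangleq\min(\zeta_j^2,1-\zeta_j^2)$, so that $\psi_j\le4\zeta_j(1-\zeta_j)$.

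Write $m=m_1+m_2$ with $m_2=\lfloor\varepsilon m\rfloor$. Choose the absolute constant $\varepsilon\in(0,1)$ so that $8\cdot4^{m_2}\lambda^{m_1}\le1$ for large $m$. By Markov's inequality, $4^{m_2}\psi_{m_1}\le1/2$ except with probability $\lambda^{m_1/2}$.

By (14), both branches satisfy $\psi_{j+1}\le4\psi_j$, and at least one satisfies $\psi_{j+1}\le\psi_j^2$. Hence $4^{m-j}\psi_j$ never increases, and at each step it drops to at most its square with conditional probability at least $1/2$. By Hoeffding's inequality, this happens in at least $m_2/4$ of the last $m_2$ steps, except with probability $e^{-m_2/8}$. Outside the two exceptional events, $\psi_m\le2^{-2^{m_2/4}}$.

Since $1-T\le\zeta\le\sqrt{1-T^2}$, we have $\min(T,1-T)\le\sqrt\psi$. This proves the lemma for powers of two, with some absolute constant $c'\in(0,1/2]$.

For general $n$, label as unpolarized all indices in blocks shorter than $\sqrt n$. There are at most $2\sqrt n$ of them. The other blocks contribute $O(n^{1-c'})$ unpolarized indices and have thresholds at most $2^{-n^{c'/2}}$. The lemma follows with $c=c'/3$. ∎

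**Remark 2.** The labels in this proof depend only on the path and on whether $\zeta_{m_1}$ is polynomially close to 0 or to 1. With a slightly smaller $\varepsilon$, estimates of $\zeta_{m_1}$ to inverse-polynomial accuracy suffice. Simulation of the ideal run provides them, so the labels and the indices $i^*$ can be found in randomized polynomial time.

### B. Proof of Lemma 2

Let $g(Y)\triangleq\mathbb E[(-1)^{\widetilde X}|Y]=\frac12-p_{X|Y}(x_0|Y)$, and define
$$\theta\triangleq\mathbb E[g(Y)^2],\qquad\theta'\triangleq\mathbb E\big[\mathbb E[g(Y)|X,Z]^2\big].$$
By the choice of $x_0$, we have $\theta'<\theta\le1/4$. Take $m\triangleq\lceil\theta^{-r}\rceil$ and let $r\to\infty$.

Let $\tau_i$ be the product of the values $g(Y)$ in row $i$. It is the conditional mean of $(-1)^{P_i}$ given Bob's symbols. Set $\xi_i\triangleq(-1)^{P_i}\tau_i$. Bob's posterior odds of the true value of $R$ against the other value are $\prod_i(1+\xi_i)/(1-\xi_i)$. Therefore
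$$t^2=\tanh^2\Lambda,\qquad\Lambda\triangleq\sum_i\operatorname{artanh}\xi_i.$$

We have $|\xi_i|\le2^{-r}$ and $\mathbb E[\xi_i]=\mathbb E[\xi_i^2]=\theta^r$. Given $(A,Z)$, the $\xi_i$ are independent. Let $\mu_i$ and $\nu_i$ be their conditional first and second moments. Since $P_i$ is a function of $A$,
$$\mathbb E[\mu_i]=\mathbb E[\nu_i]=\theta^r,\qquad\mathbb E[\mu_i^2]=\theta'^r,\qquad\mathbb E[\nu_i^2]\le4^{-r}\theta^r.$$
The rows are independent, $m\theta^r\to1$, and $m\theta'^r\to0$. Chebyshev's and Markov's inequalities give, in probability,
$$\sum_i\mu_i\to1,\qquad\sum_i\nu_i\to1,\qquad\sum_i\mu_i^2\to0.$$

The conditional mean and variance of $\sum_i\xi_i$ thus both tend to 1, while its centered terms are bounded by $2^{1-r}$. By the Berry–Esseen theorem, the Kolmogorov distance between its conditional law and the law of $G\sim\mathcal N(1,1)$ tends to 0 in probability. Also, $|\operatorname{artanh}x-x|\le|x|^3$ for $|x|\le1/2$, so that
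$$\mathbb E\Big|\Lambda-\sum_i\xi_i\Big|\le2^{-r}m\theta^r\to0.$$

It follows that $\mathbb E[\varphi(\Lambda)|A,Z]\to\mathbb E[\varphi(G)]$ in $L^1$ for every bounded Lipschitz function $\varphi$. Taking $\varphi=\tanh^2$ gives $\mathbb E|\mathbb E[\sigma|A,Z]|\to0$. Taking also $\varphi=\tanh^4$ gives $\mathrm{Var}(t^2)\to\mathrm{Var}(\tanh^2G)>0$. We let $v$ be half of this limit. ∎

## Appendix B: Proofs for Section IV

### A. Proof of Lemma 4

Fix $(\pi,z)$. Let $\nu(a)\triangleq\mathbb P[A=a,\Pi=\pi,\mathcal E\mid z]$, which has total mass $|\nu|\le p(\pi|z)$. For the hash function $f$, universality gives
$$\mathbb E\sum_{y\in\{0,1\}^\ell}\big(\nu(f^{-1}(y))-2^{-\ell}|\nu|\big)^2\le\sum_a\nu(a)^2\le2^{-|\pi|-\ell-4k}\,p(\pi|z).$$
By the Cauchy–Schwarz inequality, the expected sum of the absolute values of these differences is at most $2^{-2k}\big(2^{-|\pi|}p(\pi|z)\big)^{1/2}$. The sum of this bound over $\pi$ is at most $2^{-2k}$, by the Cauchy–Schwarz and Kraft inequalities. We then average over $z$. The part of the distribution outside $\mathcal E$ adds at most $\mathbb P[\mathcal E^c]$ to the variational distance. ∎

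### B. Proofs of Corollaries 1 and 2

We first show that the bounds (4) and (5) are also attainable for a degraded source with binary $X$ and no private noise. In that case, $p_{X|Y}(1|Y)=\phi(X,Z)$ almost surely for some function $\phi$.

Fix $z$, and suppose that some $y$ with $p(y,z)>0$ has $u\triangleq p_{X|Y}(1|y)\in(0,1)$. Since $p(x,y,z)=p(x|y)p(y,z)$, both values of $x$ occur with $(y,z)$, and so $\phi(0,z)=\phi(1,z)=u$. Every $y'$ with $p(y',z)>0$ then has the same posterior $u$, and $p_{X|Z}(1|z)=u$.

Hence $E\triangleq\mathbb 1\{p_{X|Y}(1|Y)\in\{0,1\}\}$ is a function of $Z$ as well as of $Y$. Bob announces $E^{1:N}$, which tells Eve nothing new. Both terminals then know $A\triangleq(E^iX^i)_{i\le N}$.

The $i$th term of $\imath_N$ equals 0 when $E^i=0$, and equals $-\log p(X^i|Z^i)$ when $E^i=1$. Thus $\imath_N=-\log p(A|Z^{1:N})$. The terminals apply a Toeplitz hash to $A$, which gives $\mathbf P_e=0$. Lemma 4, with $\Pi$ empty, gives
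$$\Delta\le\mathbb P[\imath_N<\ell+4k]+2^{-2k}.$$
So (4) and (5) are available for every source in the two corollaries.

For Corollary 1, take $k=\lceil\log N\rceil$ and
$$\ell=\big\lfloor NC-\sqrt{NV}Q^{-1}(\epsilon)-(\kappa+1)k\big\rfloor.$$
The Berry–Esseen theorem gives
$$\mathbb P[\imath_N<\ell+\kappa k]\le Q\Big(Q^{-1}(\epsilon)+\frac k{\sqrt{NV}}\Big)+O(N^{-1/2})=\epsilon-\Omega\Big(\frac{\log N}{\sqrt N}\Big).$$
By (5) and $\mathbf P_e\le1/N$, the total error is at most $\epsilon$ for large $N$. Optimality for degraded sources follows from Theorem 2.

For Corollary 2, take $k=\lceil2\log N\rceil$ and $\ell=\lfloor NC-b\sqrt{N\log N}\rfloor$. For a large enough constant $b$, Hoeffding's inequality and (4) give $\mathbf P_e\le N^{-2}$ and $\Delta\le2N^{-2}$. Apply the continuity bound for entropy at each value of $(\mathbf F,Z^{1:N})$, and use the concavity of $H_b$. This gives
$$\mathbf L+\mathbf U=\ell-H(K|\mathbf FZ^{1:N})\le\ell\Delta+H_b(\Delta)\to0.\qquad∎$$
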